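# The Exact Minimax Rate for Learning Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a mixture of $k$ product distributions on $[q]^d$, that is, of a probability tensor of order $d$ and nonnegative rank at most $k$, from $n$ independent samples. The model has about $kdq$ parameters, and the known sample bounds exceed this count by factors that grow with $k$, $d$ or $q$. We show that, for $d\ge2$ and $2\le k\le q^{d/2}$, the minimax squared Hellinger risk equals
$$\min\Big\{1,\ \frac{kdq}{n}\,\log\Big(2+\min\Big\{d,\ \log_+\frac{n}{kdq}\Big\}\Big)\Big\}$$
up to absolute constants. No separation, identifiability or positivity is assumed. Hence $\Theta(kdq)$ samples are necessary and sufficient at any fixed small accuracy, in Hellinger distance and in total variation. At high accuracy the parametric rate $kdq/n$ fails, even for two components. The upper bound rests on a list-decoding theorem for product distributions, which locates the components without paying for the labels of the samples.

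## I. Introduction

The joint distribution of $d$ categorical variables with $q$ values each is a nonnegative tensor with $q^d$ entries. A classical way to make it learnable is to assume that the variables are independent given a hidden label with $k$ values. This is known as a latent class model, a multi-view model, or a mixture of product distributions. Algorithms for it have long been studied in learning theory [1]–[3]. We consider the statistical question: how many samples does the model require, and does the parameter count $kdq$ give the answer?

For $d=2$ the unknown is a low-rank probability matrix. Jain and Orlitsky [4] and Chhor, Klopp and Tsybakov [5] gave efficient estimators with total variation error $\sqrt{kq/n}$ up to logarithmic factors. Discrete multi-view distributions under multinomial sampling were recently studied by Tang et al. [6].

For general $d$ there are three approaches, and each loses a different factor. Quantizing the factors, as in Vandermeulen and Ledent [7], costs a logarithm of the size of the model. Guessing which samples come from which component, as in Ashtiani et al. [8], [9], costs at least $\log k$. Finally, the probabilities are polynomials of degree $d$ in the parameters, so Warren's theorem [10] bounds the relevant VC dimension by $O(kdq\log d)$. This gives a factor $\log d$ in total variation [11], and a further logarithm in Hellinger distance [12], [13]. To our knowledge, it was not known whether $O(kdq)$ samples suffice even at constant accuracy.

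Rates without logarithms are known for some related models. Compton et al. [14] treated mixtures with known components. Doss et al. [15] treated Gaussian location mixtures with bounded means, with constants that depend on $k$.

We determine the minimax Hellinger risk in all four parameters. Table 1 compares the resulting sample size with the earlier bounds.

**Table 1.** Samples sufficient for error $\varepsilon$, with each method specialized to this model.

| Method | Loss | Samples |
|---|---|---|
| Quantization [7] | TV | $kdq\,\varepsilon^{-2}\log(kdq/\varepsilon)$ |
| Guessing labels [8] | TV | $kdq\,\varepsilon^{-4}\log k$ |
| Minimum distance [10], [11] | TV | $kdq\,\varepsilon^{-2}\log d$ |
| This paper (optimal in Hellinger) | Hellinger, TV | $kdq\,\varepsilon^{-2}\log(2+\min\{d,\log(1/\varepsilon)\})$ |

We make three contributions. (1) We prove a list-decoding theorem: the product distributions that approximately touch an arbitrary function from below form few clusters of small diameter. (2) We use it to build an estimator whose sample size is linear in each of $k$, $d$ and $q$. (3) We prove a matching lower bound, so the remaining iterated logarithm is necessary. The results are statistical, and we do not claim that the estimator runs in polynomial time.

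Section II collects notation and cited results. Section III gives the list-decoding theorem and the estimator. Sections IV and V state the upper and lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

Throughout, $q\ge2$ and $N=dq$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $B_*$ is a sufficiently large absolute integer. Logarithms are natural, and $\log_+x=\max\{\log x,0\}$.

For nonnegative functions on $[q]^d$, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $H^2(P,Q)\le\|P-Q\|_1$, and $\|P-Q\|_1\le2H(P,Q)$ for distributions. A product distribution $p$ has marginals $p_i$ and entries $p_{ia}=p_i(a)$. Define
$$\rho(p,p')^2=\sum_{i=1}^dH^2(p_i,p_i').$$
This is a Euclidean distance between points of $\mathbb R^N$, and $H\le\rho\le\sqrt{2d}$. We will use the bound
$$\log\sum_{j\le t}\binom Nj\le t\log(1/s)+sN,\qquad 0<s\le1, \tag{1}$$
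and four published results.

**Fact 1** (Birgé [16]). Let $\mathcal S$ be a nonempty set of distributions and $\mathcal D\ge1$. Suppose that, for all $\eta>0$ and $x\ge2$, every $\eta$-separated subset of $\mathcal S$ has at most $e^{\mathcal Dx^2}$ points in any Hellinger ball of radius $x\eta$. Then some estimator based on $n$ samples satisfies, for every $P$,
$$\mathbb E\,H^2(P,\widehat P)\le C\Big(\inf_{P'\in\mathcal S}H^2(P,P')+\mathcal D/n\Big).$$

**Fact 2** (Warren [10]). If $m\ge s$, then $m$ real polynomials of degree at most $D$ in $s$ variables take at most $(4eDm/s)^s$ sign patterns in $\{-,+\}^m$.

**Fact 3** (Kolmogorov–Rogozin [17]). Let $Z_i$ be independent real variables, and let $\kappa_i$ be the largest probability that $Z_i$ lies in a closed interval of length $\ell$. Then $\sum_iZ_i$ lies in any given interval of length $\ell$ with probability at most $C(\sum_i(1-\kappa_i))^{-1/2}$.

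**Fact 4** (Cramér–Feller [18]; Berry–Esseen for $x\le0$). Let $Z$ be a sum of independent centered variables bounded by $2$, with variance $\sigma^2$. Let $\overline\Phi$ be the standard normal tail. If $(1+x_+)^3\le c\sigma$, then
$$\mathbb P(Z\ge x\sigma)=\big(1+O((1+x_+)^3/\sigma)\big)\,\overline\Phi(x).$$

## III. Estimation via List Decoding

Let $\mathcal M$ be the set of mixtures $P=\sum_{j=1}^kw_jp^{(j)}$ of $k$ product distributions on $[q]^d$. Given $n$ independent samples from $P$, define
$$\mathfrak R=\inf_{\widehat P}\sup_{P\in\mathcal M}\mathbb E\,H^2(P,\widehat P),\qquad \omega=\frac{kN}{n},\qquad \Lambda=\log\big(2+\min\{d,\log_+(1/\omega)\}\big).$$
The function $\omega\mapsto\omega\Lambda$ is increasing, and $\mathcal M$ contains every distribution once $k\ge q^d$. We may therefore assume $k\le q^d$, so that $\log k\le N$.

The estimator first looks for a distribution $Q$ that nearly dominates $P$. We measure this by
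$$\tau_B(P,Q)=P\{y:\ P(y)>e^BQ(y)\},$$
which is called the coverage profile in [19]. Given such a $Q$, a component of $P$ may lie far below $Q$, and such components can be subsampled. Otherwise it touches $Q$ in the following sense.

**Definition III.1.** Let $F$ be a positive function on $[q]^d$. For a product distribution $p$, put
$$G_p=\{y:\ e^{-B}\le p(y)/F(y)\le e^B\},\qquad E_p=\{y:\ p(y)/F(y)>e^B\}.$$
The *list* $\mathcal L(F,B)$ is the set of all $p$ with $p(G_p)\ge p(E_p)+e^{-B}$.

**Theorem III.1.** *For every positive $F$ and every $B\ge B_*$, the list $\mathcal L(F,B)$ is a union of at most $\exp(CN\log B)$ sets of $\rho$-diameter at most $B^{25}$.*

Neither the diameter nor the cost per parameter depends on $d$, $q$ or $F$. The proof is in Appendix A. The theorem yields two approximating classes, constructed in Appendix B.

**Proposition III.1.** *Let $Q$ be a positive distribution, $B\ge B_*$ an integer, and $e^{-B}\le\delta\le1/2$.*

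*(a) There is a set $\mathcal Q(Q,B,\delta)$ of at most $\exp(CkN\log(B/\delta))$ positive distributions such that every $P\in\mathcal M$ is within $\ell_1$ distance $C(\tau_B(P,Q)+\delta)$ of it.*

*(b) There is a set $\mathcal S(Q,B)$ that satisfies the hypothesis of Fact 1 with $\mathcal D=CkN\log B$, such that every $P\in\mathcal M$ is within squared Hellinger distance $C(\tau_B(P,Q)+e^{-B})$ of it.*

The estimator lowers $B$ in stages. Each stage runs the Soft-Bayes update of Orseau, Lattimore and Legg [20].

**Algorithm 1** (for $n\ge4kN$). Put $B_0=\max\{B_*,\lceil\log(1/\omega)\rceil\}$ and $B_{s+1}=B_s^2$. Let $S$ be the first index with $B_S\ge N$, and let $Q_S$ be uniform.

**Step 1.** For $s=S-1,\dots,0$, take $n_s=\lceil n/2^{s+3}\rceil$ fresh samples $X_1,\dots,X_{n_s}$. Start from uniform weights $\pi_1$ on $\mathcal Q(Q_{s+1},B_{s+1},\omega/B_s)$, and set
$$\overline Q_t=\sum_{Q'}\pi_t(Q')Q',\qquad \pi_{t+1}(Q')=\frac{\pi_t(Q')}{2}\Big(1+\frac{Q'(X_t)}{\overline Q_t(X_t)}\Big). \tag{2}$$
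Let $Q_s=\overline Q_T$, with $T$ uniform on $[n_s]$.

**Step 2.** Apply the estimator of Fact 1 for $\mathcal S(Q_0,B_0)$ to the remaining samples.

## IV. Upper Bounds

**Theorem IV.1.** *For all $n,k,d\ge1$ and $q\ge2$, we have $\mathfrak R\le C\min\{1,\omega\Lambda\}$.*

The proof is in Appendix C.

**Remark IV.1.** The estimator can be taken deterministic and proper. Averaging over its internal randomness does not increase $H^2$, by convexity. Projecting onto $\mathcal M$ then at most doubles $H$.

**Remark IV.2.** Applying Fact 1 to $\mathcal M$ itself cannot give the theorem. For large $d$, the second packing in Appendix D contains $\exp(cN\log d)$ product distributions at constant mutual distance. Step 1 removes this factor $\log d$. It never assigns samples to components, which is how it also avoids the factor $\log k$ of [8], [9].

## V. Minimax Lower Bounds

**Theorem V.1.** *If $d\ge2$ and $2\le k\le q^{d/2}$, then $\mathfrak R\ge c\min\{1,\omega\Lambda\}$.*

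The proof is in Appendix D. Some upper restriction on $k$ is needed, since the empirical distribution has risk at most $q^d/n$. Solving $\omega\Lambda\asymp\varepsilon^2$ and using $H^2/2\le\mathrm{TV}\le H$ gives the sample complexity.

**Corollary V.1.** *Under the conditions of Theorem V.1 and for $\varepsilon\le c$, the number of samples needed for $\mathbb E\,H^2\le\varepsilon^2$ is*
$$\Theta\Big(\frac{kdq}{\varepsilon^2}\,\log\big(2+\min\{d,\log(1/\varepsilon)\}\big)\Big).$$
*The same number suffices for expected total variation error $\varepsilon$. For every fixed small $\varepsilon$, the sample complexity in total variation is $\Theta(kdq)$.*

**Remark V.1.** The extra factor comes from a component of small weight. Its contribution can point in many nearly orthogonal directions while carrying very little information per sample. The same mechanism underlies Hartigan's observation [21] that the likelihood ratio statistic for a normal mixture diverges.

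## VI. Concluding Remarks

We have determined the minimax Hellinger risk for mixtures of product distributions up to absolute constants. Parameter counting is correct at fixed accuracy. As the accuracy increases, it is off by an iterated logarithm, which saturates at $\log d$.

Two questions are not settled here. One is the exact dependence on $\varepsilon$ in total variation. The other is the rate in Kullback–Leibler divergence, which would require control of the size of $\log(P/Q)$ on the set that $\tau_B$ measures.

## Appendix A: Proof of Theorem III.1

If $N\le B^{50}$, the set of all product distributions has diameter at most $B^{25}$. So assume $N>B^{50}$.

The difficulty is that each $p$ in the list is tested under its own distribution. We first treat a common test distribution. Call a function $g$ *additive* if $g(y)=\sum_{i=1}^dg_i(y_i)$ with $0\le g_i\le1$.

**Lemma A.1.** *Let $\nu$ be a product distribution on a finite product space with $d$ factors, and let $f$ be any real function on that space. Let $\mathcal G$ be the set of additive $g$ with*
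$$\nu(|g-f|\le B)\ge\nu(g-f>B)+e^{-B}/2. \tag{3}$$
*Put $K=\lceil2B\rceil$. Then $\mathcal G$ is covered by $\exp(CK^{23}\log(2d))$ balls of radius $K^9$ in the seminorm $\mathrm{sd}_\nu$ (standard deviation under $\nu$).*

*Proof.* Let $\alpha=K^{-11}$ and $m=\lceil e^K/\alpha\rceil$. We claim that there are no $L\ge K^9$, additive $g_0$, and $g_1,\dots,g_m\in\mathcal G$ for which $Y_a=g_a-g_0$ satisfy
$$L/2\le\mathrm{sd}(Y_a)\le L,\qquad \mathrm{Cov}(Y_a,Y_b)\le\alpha L^2\quad(a\ne b). \tag{4}$$

The claim implies the lemma. Consider a ball of radius $L\ge K^9$ with additive center $g_0$, and take a maximal family satisfying (4). It has fewer than $m$ members. Every $g\in\mathcal G$ in the ball is either within $L/2$ of $g_0$, or has $\mathrm{Cov}(g-g_0,Y_a)>\alpha L^2$ for some $a$. In the second case,
$$\mathrm{Var}(g-g_0-\alpha Y_a)\le(1-\alpha^2)L^2,$$
and $g_0+\alpha Y_a$ is additive. So the ball can be replaced by $m$ balls of radius $\sqrt{1-\alpha^2}\,L$ with additive centers. Starting from radius $\sqrt d$, we need at most $1+\alpha^{-2}\log d$ rounds, and $\log m\le2K$.

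To prove the claim, suppose (4) holds. Let $\psi(t)=1/(1+e^{-t})$, $w=L/K^3$ and $s=4Kw$. Define the smoothed count
$$S_u=\sum_{a=1}^m\Big[e^{-K}+\psi\Big(\frac{Y_a-u}{w}\Big)\Big],\qquad u\in\mathbb R.$$

*Step 1: the mean of $S_u$ varies slowly.* Fix $a$ and $t$, and write $\sigma=\mathrm{sd}(Y_a)$ and $x=(t-\mathbb EY_a)/\sigma$. Note that $s/\sigma\le8/K^2$. If $x\le K$, then
$$\overline\Phi(x)/\overline\Phi(x+s/\sigma)\le e^{C/K},$$
and Fact 4 applies at both points with relative error $O(K^{-6})$. If $x>K$, then $\mathbb P(Y_a\ge t)\le2\overline\Phi(K)$. In both cases,
$$\mathbb P(Y_a\ge t)\le1.1\,\mathbb P(Y_a\ge t+s)+0.1e^{-K}.$$
Since $\psi$ is a distribution function, averaging over $t$ gives
$$\mathbb ES_u\le1.1\,\mathbb ES_{u+s}. \tag{5}$$

*Step 2: $S_u$ is concentrated.* Regard $\Gamma=\log S_u$ as a function of $(Y_a)\in\mathbb R^m$, with partial derivatives $c_a>0$. We have $\psi'\le\psi\le1$, $|\psi''|\le\psi'$ and $S_u\ge1/\alpha$. Therefore
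$$\sum_ac_a\le1/w,\qquad c_a\le\alpha/w,$$
and $\log c_a$ is $(2/w)$-Lipschitz in the supremum norm.

Write $Y_a-\mathbb EY_a=\sum_iZ_{ai}(y_i)$, with centered summands bounded by $2$. Fix $y$, and freeze the $c_a$ at their values at $y$. Let $\mathrm{Var}_i$ denote the variance over coordinate $i$ with the others fixed. As coordinate $i$ varies, compare $\Gamma$ with its value when all the $Z_{ai}$ are replaced by $0$. By the mean value theorem, the difference is $\sum_ac_a(1+O(1/w))Z_{ai}$. Cauchy–Schwarz gives
$$\mathrm{Var}_i\Gamma\le2\,\mathbb E\Big(\sum_ac_aZ_{ai}\Big)^2+Cw^{-3}\sum_ac_a\mathbb EZ_{ai}^2.$$
Summing over $i$ and using (4), we get, for every $y$,
$$\sum_i\mathrm{Var}_i\Gamma\le\frac{4\alpha L^2}{w^2}+\frac{CL^2}{w^4}\le CK^{-5}=:V.$$

We now use the standard passage from a variance bound to exponential moments [22]. One coordinate changes $\Gamma$ by at most $2/w$. So for $|t|\le K^2$, the Efron–Stein inequality gives $\mathrm{Var}(e^{t\Gamma/2})\le t^2V\,\mathbb Ee^{t\Gamma}$, that is,
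$$\mathbb Ee^{t\Gamma}\le(1-t^2V)^{-1}(\mathbb Ee^{t\Gamma/2})^2.$$
Since $t^2V\le1/8$, iteration yields $\mathbb Ee^{t(\Gamma-\mathbb E\Gamma)}\le2$. In particular, $0\le\log\mathbb ES_u-\mathbb E\Gamma\le K^{-2}\log2$. Markov's inequality with $t=\pm K^2$ then gives
$$\mathbb P\big(|\log(S_u/\mathbb ES_u)|>0.1\big)\le8e^{-K^2/10}. \tag{6}$$

*Step 3: the contradiction.* Let $\mathcal U$ be the set of multiples of $w$ within $2KL$ of some $\mathbb EY_a$. Then $|\mathcal U|\le5mK^4$. By (6) and Bernstein's inequality, with probability at least $1-e^{-K}$ we have both
$$|\log(S_u/\mathbb ES_u)|\le0.1\ \text{ for all }u\in\mathcal U,\qquad |Y_a-\mathbb EY_a|\le KL\ \text{ for all }a.$$
Fix such a $y$ and put $v=f(y)-g_0(y)$. Let $n_G$ count the $a$ with $|Y_a-v|\le B$, and let $n_E$ count those with $Y_a-v>B$.

Suppose $n_G>0$. Let $u$ be the largest multiple of $w$ with $u\le v-B-Kw$. Then $u$ and $u+s$ lie in $\mathcal U$, and $u+s\ge v+B+Kw$. By (5),
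$$\psi(K)(n_G+n_E)\le S_u\le1.1e^{0.2}S_{u+s}\le1.35\,(n_E+2me^{-K}).$$
Hence $n_G-n_E\le4me^{-K}$, and this also holds if $n_G=0$. It follows that $\mathbb E(n_G-n_E)\le5me^{-K}$. But (3) gives $\mathbb E(n_G-n_E)\ge me^{-B}/2$, a contradiction. ∎

Common test distributions come from the following splitting. Let $b=(b_{ia})$ satisfy $0\le b_{ia}\le p_{ia}/2$, and write $|b_i|=\sum_ab_{ia}$. For $x\in[q]^d$, put
$$\nu_{b,x}=\bigotimes_{i=1}^d\big(b_i+(1-|b_i|)\delta_{x_i}\big).$$
Draw the $x_i$ independently from $(p_i-b_i)/(1-|b_i|)$, and then draw $y$ from $\nu_{b,x}$. Then $y$ has law $p$. The events $\{x_i\ne y_i\}$ are independent, with probabilities at most $|b_i|$. The distribution $\nu_{b,x}$ is known as soon as $b$ and $x$ are.

To use Lemma A.1, we need the entries of $p$ up to a factor of two. Let $W=20\lceil B\rceil$. Call $(i,a)$ *active* if $p_{ia}\ge2^{-W}/N$. Its *level* is $\lambda_{ia}=\lfloor\log_2(2^WNp_{ia})\rfloor$ if it is active, and $-1$ otherwise. Listing the levels directly would cost about $\log\log N$ per entry, which is too much.

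**Lemma A.2.** *The members of $\mathcal L(F,B)$ have at most $\exp(CN\log B)$ different level arrays.*

*Proof.* Let $A_j=\{(i,a):\lambda_{ia}\ge jW\}$. Entries in $A_j$ are at least $2^{(j-1)W}/N$, so $A_j$ is empty for $j>J:=1+\lfloor\log_2N\rfloor$. The level array is determined by its residues modulo $W$ and the sets $A_j$. We describe these by a transcript and count the transcripts.

The transcript begins with the residues, the sets $A_0,A_1,A_2$, and the integers $\lfloor2qp_{ia}\rfloor$. For each $i$ these integers sum to at most $2q$. So this initial part has at most $(64W)^N$ values.

For $2\le j\le J$, put $\gamma_j=4^{-j}e^{-B}$ and
$$b^{j}_{ia}=4^{-j}\max\Big\{\frac{\lfloor2qp_{ia}\rfloor}{2q},\ \frac{2^{(j-1)W}}{N}\mathbf 1[(i,a)\in A_j]\Big\}\le4^{-j}p_{ia}.$$
Couple the splittings $(x^j,y)$ for the arrays $b^j$ so that they share one $y\sim p$. Then
$$\mathbb P\big(y\in G_p,\ \nu_{b^j,x^j}(G_p)<\gamma_j\big)\le\gamma_j.$$
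By a Chernoff bound, $x^j$ and $y$ differ in more than $t_j=2\cdot4^{-j}d+\log(1/\gamma_j)$ places with probability at most $\gamma_j$. Now $2\sum_{j\ge2}\gamma_j<e^{-B}\le p(G_p)$. So there are $y,x^2,\dots,x^J$ such that, for every $j$,
$$\nu_{b^j,x^j}(G_p)\ge\gamma_j \tag{7}$$
and $x^j$ differs from $y$ in at most $t_j$ places. Append these points to the transcript. By (1), the logarithm of the number of choices is at most
$$N+\sum_{j=2}^J(jt_j+2^{-j}N)\le CN.$$

It remains to count the choices of $A_{j+1}$, given $A_j$ and the data above. These determine $\nu=\nu_{b^j,x^j}$. Let $p,p'$ be consistent with the data and satisfy (7). Suppose their sets $A_{j+1}$ differ in more than $2^{-j}N$ entries, and call these entries *discrepant*. Call an entry an *anchor* if $\lfloor2qp_{ia}\rfloor\ge1$. Put $\Delta_i(a)=\log(p_{ia}/p'_{ia})$, or $0$ if either probability vanishes.

At an anchor, $|\Delta_i(a)|\le\log2$. At a discrepant entry the two levels are distinct and congruent modulo $W$, so $|\Delta_i(a)|\ge(W-1)\log2$. An interval of length $4B$ therefore misses either all anchor values or all discrepant values.

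In coordinate $i$, the anchors have $\nu_i$-mass at least $4^{-j}/2$. The $s_i$ discrepant entries lie in $A_j$, so they have mass at least $4^{-j}2^{(j-1)W}s_i/N$, and this last number is at most $4^{-j}$. In the notation of Fact 3,
$$\sum_i(1-\kappa_i)\ge\tfrac12\,8^{-j}\,2^{(j-1)W}.$$
Every $z\in G_p\cap G_{p'}$ satisfies $|\sum_i\Delta_i(z_i)|\le2B$. Fact 3 and the choice of $W$ give
$$\nu(G_p\cap G_{p'})\le\gamma_j^2/4.$$

By inclusion–exclusion, there cannot be $\lceil2/\gamma_j\rceil$ events of probability at least $\gamma_j$ with pairwise intersections this small. So the possible sets $A_{j+1}$ lie in at most $2/\gamma_j$ Hamming balls of radius $2^{-j}N$. By (1), the total logarithmic cost of these sets is at most
$$\sum_{j=2}^J\big(\log(2/\gamma_j)+(j+1)2^{-j}N\big)\le CN.\qquad∎$$

We can now prove Theorem III.1. Fix a level array. Put $b_{ia}=2^{\lambda_{ia}-W-1}/N$ on active entries and $b_{ia}=0$ elsewhere. On active entries, $p_{ia}/4<b_{ia}\le p_{ia}/2$.

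In the splitting for $b$, the mean of $\nu_{b,x}(G_p)-\nu_{b,x}(E_p)$ is at least $e^{-B}$. The point $x$ uses an inactive entry with probability at most $2^{1-W}\le e^{-B}/2$. So some $x$ with only active entries satisfies
$$\nu_{b,x}(G_p)-\nu_{b,x}(E_p)\ge e^{-B}/2.$$
Divide the list further according to this $x$, which has at most $e^N$ values.

Within one part, $\nu=\nu_{b,x}$ is common and is supported on active entries. On its support, $g_p(y)=\sum_i\log(p_{iy_i}/2b_{iy_i})$ is additive. It satisfies (3) with $f(y)=\log F(y)-\sum_i\log(2b_{iy_i})$. Since $N>B^{50}$, Lemma A.1 divides the part into at most $e^{CN}$ sets, in each of which $\mathrm{sd}_\nu(g_p-g_{p'})\le2K^9$.

Finally we compare this seminorm with $\rho$. Let $\mu_i$ be the $\nu_i$-mean of $\Delta_i=\log(p_i/p_i')$. On active entries, $|\Delta_i(a)-\mu_i|\le2\log2$, so
$$\big(\sqrt{p_{ia}}-e^{\mu_i/2}\sqrt{p'_{ia}}\big)^2\le p_{ia}(\Delta_i(a)-\mu_i)^2\le4\nu_i(a)(\Delta_i(a)-\mu_i)^2.$$
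The left side sums to at most $1$ over all inactive entries. For nonnegative unit vectors, $\|u-v\|^2\le2\min_t\|u-tv\|^2$. Hence
$$\rho(p,p')^2\le8\,\mathrm{Var}_\nu(g_p-g_{p'})+2\le B^{50}.\qquad∎$$

## Appendix B: Proof of Proposition III.1

The first lemma combines Theorem III.1 with random subsampling in the style of Maurey [23]. Write $\tau=\tau_B(P,Q)$ and $L=(4B+1)^{25}$.

**Lemma B.1.** *There is a collection of at most $\exp(CkN\log B)$ tuples $(R,c^{(1)},\dots,c^{(k)})$, determined by $Q$ and $B$, in which $R$ is a nonnegative function and the $c^{(j)}$ are product distributions. For every $P\in\mathcal M$, some tuple satisfies*
$$\Big\|P-R-\sum_jv_jp^{(j)}\Big\|_1\le C(\tau+e^{-B}) \tag{8}$$
*for some $v_j\ge0$ with $\sum_jv_j\le1$ and some product distributions with $\rho(p^{(j)},c^{(j)})\le L$.*

*Proof.* Write $P=\sum_j\mu_j$ with $\mu_j=w_jp^{(j)}$. Discard the components with $w_j<e^{-B}/k$, at a cost of at most $e^{-B}$. For the others, $\bar w_j=e^{-\lceil\log(1/w_j)\rceil}$ has at most $B+N+2$ possible values.

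Put $D_j=\log(\mu_j/Q)$ and $\delta_j=p^{(j)}(D_j>B)$. Since $\mu_j\le P$, we have $\sum_jw_j\delta_j\le\tau$. Let $\ell_j$ be the least integer $\ell\ge4B$ with
$$p^{(j)}(-\ell\le D_j\le B)\ge\delta_j+e^{-B}.$$
If there is none, then $1<2\delta_j+e^{-B}$. Such components have total weight at most $2\tau+e^{-B}$, and we discard them too. Every remaining component satisfies
$$p^{(j)}\in\mathcal L(Q/\bar w_j,\ \ell_j+1). \tag{9}$$

Call $j$ *heavy* if $\ell_j=4B$. By (9) and Theorem III.1, $p^{(j)}$ is then within $L$ of one of $\exp(CN\log B)$ fixed centers $c^{(j)}$. We put $v_j=w_j$ for heavy $j$. The other terms of the sum in (8) get weight zero and a fixed center.

Call $j$ *light* if $\ell_j>4B$. Split $\mu_j=\mu_j^++\mu_j^-$, where $\mu_j^+$ is the restriction to $\{D_j\ge1-\ell_j\}$. The minimality of $\ell_j$ gives
$$\|\mu_j^+\|_1\le w_j(2\delta_j+e^{-B}),\qquad \mu_j^-\le e^{1-\ell_j}Q.$$
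Let $I_j$ be independent Bernoulli variables with means $r_j=e^{-\ell_j/2}$. With sums over light $j$,
$$\mathbb E\Big\|\sum_j\Big(\frac{I_j}{r_j}-1\Big)\mu_j\Big\|_1\le2\sum_j\|\mu_j^+\|_1+\sum_y\Big(\sum_j\frac{\mu_j^-(y)^2}{r_j}\Big)^{1/2}.$$
The first term is at most $4\tau+2e^{-B}$. The second is at most $e^{1/2-B}\sum_y\sqrt{Q(y)P(y)}\le2e^{-B}$. Also $\mathbb E\sum_jI_j\ell_j\le k$. By Markov's inequality, some outcome has error at most $12(\tau+e^{-B})$ and $\sum_jI_j\ell_j\le3k$.

For each $j$ with $I_j=1$, round $w_j$ down to a multiple of $\bar w_je^{-\ell_j}$. Replace $p^{(j)}$ by a nearest point in an $e^{-\ell_j}$-net, for $\rho$, of the list in (9). By Theorem III.1 and a volume bound in $\mathbb R^N$, there are at most $\exp(CN\ell_j)$ possible results. The function $\mu_j/r_j$ changes by at most $3w_je^{-\ell_j/2}$ in $\ell_1$.

Let $R$ be the sum of these rounded functions. There are at most $2^{4k}$ vectors of $k$ nonnegative integers with sum at most $3k$. So $R$ has at most $\exp(CkN)$ possible values. ∎

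The second lemma bounds local packings of a polynomial family. Bounds of this type are known for convex hulls in Hellinger distance [14] and for polynomial images in Euclidean distance [24]. The proof combines Fact 2 with a random projection like those of Indyk [25].

**Lemma B.2.** *Let $P_1,\dots,P_M$ be distributions in the image of a polynomial map $z\mapsto P_z$ of degree at most $D$ in $s$ variables. Suppose they are $\eta$-separated in $H$ and lie within $x\eta$ of a distribution $P_0$, where $x\ge1$. Then $\log M\le Cs\log(2Dx)$.*

*Proof.* Define
$$\Psi(v)=\eta^{-2}\sum_y\Big(\sqrt{P_0(y)^2+v(y)^2}-P_0(y)\Big).$$
There is a random vector $\xi$ with $\mathbb Ee^{\mathrm i\langle\xi,v\rangle}=e^{-\Psi(v)}$. Its coordinates are independent symmetric normal inverse Gaussian variables [26], or Cauchy variables where $P_0(y)=0$.

Each summand above lies between one half of $v^2/(P_0+|v|)$ and $v^2/(P_0+|v|)$. This gives $\Psi(P_a-P_0)\le4x^2$.

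For a lower bound, fix $a\ne b$ and let $t=1/(8x^2)$. Where $\max\{P_a,P_b\}\ge tP_0$,
$$(\sqrt{P_a}-\sqrt{P_b})^2\le\frac2t\cdot\frac{(P_a-P_b)^2}{P_0+|P_a-P_b|}.$$
Elsewhere the left side is at most $tP_0\le4t(\sqrt{P_a}-\sqrt{P_0})^2$. Summing gives $1\le(4/t)\Psi(P_a-P_b)+1/2$, so $\Psi(P_a-P_b)\ge1/(64x^2)$.

Let $V_a=\langle\xi,P_a-P_0\rangle$ and $\beta=1/(128x^2)$. Then $\mathbb E[1-\cos(V_a-V_b)]\ge\beta$, and therefore
$$\mathbb P(|V_a-V_b|>\sqrt\beta)\ge\beta/4.$$
By convexity, $\Psi(uv)\le|u|\Psi(v)$ for $|u|\le1$. The truncation inequality for characteristic functions gives $\mathbb P(|V_a|>T)\le16x^2/T$ for $T\ge2$. Take $T=256x^2/\beta$, and let $U$ be uniform on $[-T,T]$ and independent of $\xi$. Then $U$ lies strictly between $V_a$ and $V_b$ with probability at least $cx^{-7}$.

By a union bound, some $m\le s+Cx^7(1+\log M)$ copies of $(\xi,U)$, with $m\ge s$, separate all pairs and have no ties. The polynomials $z\mapsto\langle\xi,P_z-P_0\rangle-U$ then take at least $M$ sign patterns. Fact 2 gives
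$$\frac{\log M}{s}\le\log\Big(CDx^7\Big(1+\frac{\log M}{s}\Big)\Big),$$
which implies the lemma. ∎

We now prove the two parts of the proposition.

*Part (a).* In (8), replace each $p^{(j)}$ by a point of a $\delta$-net of its $\rho$-ball, and round each $v_j$ down to a multiple of $\delta/k$. This adds at most $3\delta$ to the error. Since $\log k\le N$, there are at most $\exp(CkN\log(B/\delta))$ results. Add $\delta$ times the uniform distribution to each, and normalize. Normalizing at most doubles the $\ell_1$ distance to $P$.

*Part (b).* Suppose $\rho(p,c)\le L$. Write $\sqrt{p_i}=\alpha_i\sqrt{c_i}+u_i$ with $u_i\perp\sqrt{c_i}$. Then
$$\sum_i\|u_i\|^2=\sum_i(1-\alpha_i^2)\le L^2.$$
By an arbitrarily small perturbation of $p$ toward $c$, we may assume that all $\alpha_i>0$.

Expand $\sqrt p=\bigotimes_i(\alpha_i\sqrt{c_i}+u_i)$ according to the set $I$ of positions that contribute $u_i$. The terms are orthogonal. Their squared norms form the law of a random set that contains each $i$ independently with probability $\|u_i\|^2$. For $D=\lceil2L^2+B\rceil$, the terms with $|I|>D$ therefore have total squared norm at most $e^{2L^2-D}\le e^{-B}$. The other terms sum to a function of the form
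$$\phi(y)=A\sum_{|I|\le D}\ \prod_{i\in I}z_i(y_i)\prod_{i\notin I}\sqrt{c_i(y_i)}, \tag{10}$$
with $A=\prod_i\alpha_i$ and $z_i=u_i/\alpha_i$. This is a polynomial of degree at most $D+1$ in $(A,z)\in\mathbb R^{N+1}$.

Let $\mathcal S(Q,B)$ consist of all probability distributions of the form $tR+\sum_j\phi_j^2$. Here the tuple comes from Lemma B.1, $t$ is real, and $\phi_j$ has the form (10) with center $c^{(j)}$ and arbitrary parameters.

By the Euclidean triangle inequality at each $y$,
$$H^2\Big(R+\sum_jv_jp^{(j)},\ R+\sum_jv_j\phi_j^2\Big)\le\sum_jv_j\big\|\sqrt{p^{(j)}}-\phi_j\big\|_2^2\le e^{-B}.$$
Normalizing at most doubles the Hellinger distance to $P$, and the weights can be absorbed into the parameters. With (8), this proves the approximation bound.

For each tuple, the family has degree at most $2D+2\le B^C$ in $k(N+1)+1$ variables. Lemma B.2 and the bound on the number of tuples give $\mathcal D\le CkN\log B$. ∎

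## Appendix C: Proof of Theorem IV.1

The next lemma shows that selecting a dominating distribution is cheaper, by a factor $B$, than the usual cost $\log|\mathcal Q|/n'$ of selection.

**Lemma C.1.** *Run (2) on a finite set $\mathcal Q$ of positive distributions with $n'$ samples from $P$, and let $T$ be uniform on $[n']$. For every $B\ge5$ and $Q'\in\mathcal Q$,*
$$\mathbb E\,\tau_B(P,\overline Q_T)\le2\|P-Q'\|_1+\frac{2\log|\mathcal Q|}{n'B}.$$

*Proof.* Put $u_t=(1+Q'/\overline Q_t)/2$. The weights in (2) always sum to one, so
$$\sum_t\log u_t(X_t)\le\log|\mathcal Q|.$$
Let $A_t=\{Q'>e^B\overline Q_t/2\}$. Pointwise,
$$\log u_t\ge\Big(1-\frac1{u_t}\Big)+\frac B2\mathbf 1_{A_t}.$$
The function $1-1/u_t=(Q'-\overline Q_t)/(Q'+\overline Q_t)$ takes values in $[-1,1]$. Its mean under $Q'$ is
$$\frac12\sum_y\frac{(Q'(y)-\overline Q_t(y))^2}{Q'(y)+\overline Q_t(y)}\ge0.$$
So its mean under $P$ is at least $-\|P-Q'\|_1$. Since $X_t$ is independent of $\overline Q_t$,
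$$\frac B2\,\mathbb E\,P(A_T)\le\|P-Q'\|_1+\frac{\log|\mathcal Q|}{n'}.$$
Finally, $\{P>e^B\overline Q_T\}\subseteq A_T\cup\{P>2Q'\}$, and $P(P>2Q')\le\|P-Q'\|_1$. ∎

We turn to the theorem. Since $H^2\le2$, we may assume $n\ge4kN$.

The class $\mathcal M$ lies in the image of a polynomial map of degree $d$ in $kN$ variables. Lemma B.2 and Fact 1 give
$$\mathfrak R\le C\omega\log(2d). \tag{11}$$

Now consider Algorithm 1. Step 1 uses at most $n/4+S\le n/2$ samples. Its classes are well defined, because $e^{-B_{s+1}}\le\omega/B_s\le1/2$.

Let $\bar\tau_s=\mathbb E\,\tau_{B_s}(P,Q_s)$. Since $e^{B_S}q^{-d}\ge1$, we have $\bar\tau_S=0$. Apply Proposition III.1(a) and Lemma C.1 conditionally on $Q_{s+1}$. As $\log(1/\omega)\le B_0$, we obtain
$$\bar\tau_s\le C_1\bar\tau_{s+1}+C_1\,2^s\omega\,\frac{B_0+\log B_s}{B_s}$$
for an absolute constant $C_1$. Because $B_s=B_0^{2^s}$,
$$\bar\tau_0\le\omega\sum_{s\ge0}C_1^{s+1}\,2^s(1+2^s)\,B_0^{1-2^s}\le C\omega.$$

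Fact 1 and Proposition III.1(b), applied conditionally on $Q_0$, bound the risk of Step 2 by
$$C\big(\bar\tau_0+e^{-B_0}+\omega\log B_0\big)\le C\omega\log\big(2+\log(1/\omega)\big).$$
The smaller of this bound and (11) is at most $C\omega\Lambda$. ∎

## Appendix D: Proof of Theorem V.1

We use two standard tools; see [27, Chapter 2]. By the Gilbert–Varshamov argument, an alphabet of size $M\ge2$ admits a code of any length $\ell$ with relative distance at least $1/8$ and size at least $M^{\ell/4}$. By Fano's inequality, testing $M\ge2$ hypotheses has error at least $1/10$ if each is within Kullback–Leibler divergence $(\log M)/100$ of a common distribution.

Put $d'=\lfloor d/2\rfloor$, $k'=\lfloor k/2\rfloor$ and $m=d'\lfloor q/2\rfloor\ge N/9$. Let $U$ be uniform on $[q]^{d'}$. Let $\Delta=c_0\min\{1,\omega\Lambda\}$, where $c_0\in(0,1]$ is chosen below. We will construct a family $\mathcal F$ of mixtures of at most two product distributions on $[q]^{d'}$ such that
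$$\log|\mathcal F|\ge cm\Lambda,\qquad \chi^2(F\|U)\le\Delta,\qquad H^2(F,F')\ge c\Delta\quad(F\ne F'), \tag{12}$$
with $c$ independent of $c_0$.

This suffices. Choose distinct points $z_1,\dots,z_{k'}\in[q]^{d-d'}$, which is possible since $k\le q^{d/2}$. For each word $(F_1,\dots,F_{k'})$ of a code over $\mathcal F$, form
$$\frac1{k'}\sum_{l=1}^{k'}\delta_{z_l}\otimes F_l\in\mathcal M.$$
There are at least $\exp(ckN\Lambda)$ such distributions, at pairwise squared distance at least $c\Delta$. For $n$ samples, each is within divergence $n\Delta\le c_0kN\Lambda$ of the distribution with all $F_l=U$. For small $c_0$, Fano's inequality gives $\mathfrak R\ge c\Delta$.

To construct $\mathcal F$, let $0<R\le\sqrt{d'}$ and $t\in[-1,1]^m$. Define
$$\theta_i(2a-1)=-\theta_i(2a)=Rt_{ia}/\sqrt{d'},\qquad i\le d',\ a\le\lfloor q/2\rfloor,$$
with $\theta_i(q)=0$ if $q$ is odd. Then $L_t(y)=\prod_i(1+\theta_i(y_i))$ is the density of a product distribution with respect to $U$. Norms and expectations of functions are taken under the uniform distribution, and $|\cdot|$ is the Euclidean norm. We have $\sum_i\|\theta_i\|^2\le R^2$ and
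$$\sum_i\|\theta_i-\theta_i'\|^2\ge\frac{2R^2}{3m}|t-t'|^2. \tag{13}$$
Let $R_1^2=\min\{d',\log_+(1/\omega)/20\}$, and let $R_*$ be a large absolute constant.

**Case I: $R_1<R_*$.** Here $\Lambda\le C$. Take $R^2=\Delta/2$, let $t$ range over a code in $\{\pm1\}^m$, and put $F_t=UL_t$. Then $\chi^2(F_t\|U)\le e^{R^2}-1\le\Delta$.

The squared Hellinger distance between the $i$th marginals is at least $\|\theta_i-\theta_i'\|^2/8$. By (13), these distances sum to at least $R^2/24$. Hence
$$H^2(F_t,F_{t'})\ge2(1-e^{-R^2/48})\ge c\Delta,$$
and (12) holds.

**Case II: $R_1\ge R_*$.** Take $R=R_1$, so that $\log R\ge c\Lambda$. Let $t$ range over a maximal $(5\sqrt m/R)$-separated subset of $[1/2,1]^m$. By a volume comparison, it has at least $(cR)^m\ge R^{m/2}$ points.

Since $\|\theta_i\|,\|\theta_i'\|\le1$, the squared sine of the angle between $1+\theta_i$ and $1+\theta_i'$ is at least $\|\theta_i-\theta_i'\|^2/4$. By (13),
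$$\frac{\langle L_t,L_{t'}\rangle}{\|L_t\|\,\|L_{t'}\|}\le\exp\Big(-\frac18\sum_i\|\theta_i-\theta_i'\|^2\Big)\le\frac14.$$
Also $\|L_t\|^2\ge1+R^2/6\ge2$, so $\|L_t-1\|^2\ge\max\{1,\|L_t\|^2/2\}$. The unit vectors $g_t=(L_t-1)/\|L_t-1\|$ therefore satisfy
$$\langle g_t,g_{t'}\rangle\le\tfrac12,\qquad \mathbb E|g_t|^3\le1+\mathbb EL_t^3\le1+e^{3R^2}\le2\omega^{-1/5}.$$

Put $F_t=U(1+\sqrt\Delta\,g_t)$. This is a mixture of $U$ and $UL_t$, with weight $\sqrt\Delta/\|L_t-1\|\le1$ on the second. Its divergence is $\chi^2(F_t\|U)=\Delta$.

For $t\ne t'$, let $h=\sqrt\Delta(g_t-g_{t'})$ and $A=2+\sqrt\Delta(g_t+g_{t'})$. Then $\mathbb Eh^2\ge\Delta$. In this case $\omega\le e^{-20R_*^2}$ and $\Delta\le\omega\log(1/\omega)$, so $16\sqrt\Delta\,\omega^{-1/5}\le1$. Hölder's inequality gives
$$\mathbb E[h^2A]\le2\,\mathbb Eh^2+16\Delta^{3/2}\omega^{-1/5}\le3\,\mathbb Eh^2.$$
By Cauchy–Schwarz,
$$H^2(F_t,F_{t'})\ge\mathbb E\frac{h^2}{2A}\ge\frac{(\mathbb Eh^2)^2}{2\,\mathbb E[h^2A]}\ge\frac\Delta6.$$
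So (12) holds in this case as well. ∎
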